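# Sharp Stability and Generalization Rates for In-Context Dual Models with Shared Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer performing in-context learning (ICL) can be approximated by a pipeline of dual models built on $M$ positive random features. Shen, Wang, and Xiang control the generalization gap of this pipeline by a stability term of order $1/N$, where $N$ is the number of demonstrations. Their pipeline uses the same features in every layer, and we determine what this reuse costs. Consider norm-bounded Transformers of fixed depth $N_L$, with key dimension $d$, $L\ge3$ tokens per demonstration, and Lipschitz feed-forward networks of unrestricted width. For $M$ above an absolute constant, the worst-case stability of the pipeline and its worst-case expected gap on i.i.d. data both have order

$$
\frac1N+\min\left\{\frac1M,\ \frac1N\left(\frac{\min\{d,NL\}}{M}\right)^{(N_L-1)/2}\right\}.
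$$

From depth three on, the best dimension-free rate is therefore $1/N+1/M$, which does not vanish as demonstrations are added. Drawing independent features in each layer restores the rate $1/N$. The approximation error is $O(M^{-1/2})$ in both cases.

## Introduction

One way to explain ICL is to view an attention layer as a gradient step on a linear dual model (Ren and Liu 2024). Shen, Wang, and Xiang, hereafter Shen et al., develop this view into a generalization theory for deep Transformers. They build the dual models from positive random features (PRFs), chain them into a pipeline, and separate the stability of the pipeline from its distance to the Transformer. Their Corollary 11 reports $O(N_L/N)$ for the first quantity and, at fixed depth, $O(M^{-1/2})$ for the second.

Two issues remain. First, the stability term contains the Lipschitz constant of the feature map. The corollary treats it as a constant, but on the unit ball it is typically at least $e^{\Omega(\sqrt d)}/\sqrt M$. Second, all layers share one feature map. From the second layer on, the queries and keys depend on the features at which they are evaluated, so estimates for fixed inputs do not apply directly.

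We resolve both issues with matching upper and lower bounds. Write

$$
d_*=\min\{d,NL\},\qquad
\beta_*=\frac1N+\min\left\{\frac1M,\ \frac1N\Big(\frac{d_*}{M}\Big)^{(N_L-1)/2}\right\}. \tag{1}
$$

Our contributions, for norm-bounded Transformers with Lipschitz feed-forward networks (FFNs), are the following.

- **Upper bounds.** At fixed depth, the pipeline is $O(\beta_*)$-stable and has approximation error $O(M^{-1/2})$ on every prompt chosen independently of the features. With independent features in each layer, it is $O(1/N)$-stable for every $M\ge1$.
- **A matching lower bound.** For $L\ge3$ and large $M$, we construct a Transformer with wide FFNs and an i.i.d. data distribution for which the expected gap is $\Omega(\beta_*)$ at fixed depth. Both are fixed before the features are drawn. Thus, from depth three on, the rate $N^{-1/2}$ holds uniformly in $d$ exactly when $M=\Omega(\sqrt N)$.
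- **A constant gap at logarithmic depth.** If also $d\ge N\ge5M$, depth $\log_2M+O(1)$ allows an expected gap of $1/6$, although the Transformer being approximated is essentially constant on the data.

The lower bounds concern the dual pipeline. The softmax Transformer remains $O(1/N)$-stable at fixed depth. We do not contradict the combined bound of Shen et al., whose term $M^{-1/2}$ dominates $1/M$. We determine how far its stability part can be improved.

## Related Work

Stability bounds originate with Bousquet and Elisseeff (2002), and we use the second-moment argument of Feldman and Vondrák (2018). Li et al. (2023) prove $O(1/N)$ stability for norm-bounded softmax Transformers, and Cole, Nelsen, and Furuya (2026) study their stability on sub-Gaussian data. Choromanski et al. (2021) introduce PRFs and compute their error for a fixed query and key. Their uniform guarantee is for trigonometric features and needs $M$ to grow with $d$. Random feature approximation of attention maps is also analyzed in arXiv:2612.18631. We know of no earlier result that quantifies the effect of sharing features across layers.

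Random sketches are known to fail on adaptively chosen inputs (Hardt and Woodruff 2013). Our construction combines probes according to their observed errors, as in the boosting attack of Blum and Hardt (2015). Here the attack runs inside one forward pass, through maps with bounded Lipschitz constants. This restriction is what limits its effect to $1/M$.

Our upper bounds use moment versions of a functional of Fernique (1976), recently revisited by Liu (2025) and van Handel (2025). Bounding adaptive bias through relative entropy is familiar from Russo and Zou (2016). We also use the Gaussian conditioning technique of Bayati and Montanari (2011).

## Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\operatorname{avg}$ for a uniform average.

### In-Context Learning Setting

A prompt consists of demonstration blocks $\mathcal D=(X_1,\dots,X_N)$ and a query block $X$, each with $L$ tokens. As in the pipeline of Shen et al., there are no skip connections, and a demonstration token attends to all demonstration tokens. Query tokens attend to the whole prompt. Let $J_i$ be the set of tokens to which token $i$ attends.

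Layer $l$ applies $W_Q^{(l)},W_K^{(l)},W_V^{(l)}$ to $x_i^{(l-1)}$, obtaining $q_i,k_i\in\mathbb R^d$ and $v_i$. It then computes

$$
h_i=\frac{\operatorname{avg}_{j\in J_i}\kappa(q_i,k_j)v_j}{\operatorname{avg}_{j\in J_i}\kappa(q_i,k_j)},
\qquad x_i^{(l)}=F^{(l)}(h_i), \tag{2}
$$

where $\kappa(q,k)=e^{\langle q,k\rangle}$ and $F^{(l)}$ is a ReLU network with one hidden layer. The usual factor $d^{-1/2}$ is absorbed into the weights. The prediction $f(\mathcal D,X)$ is the state of the last token after $N_L$ layers.

**Assumption 1 (Boundedness).** For some $B\ge1$, the input tokens and the matrices $W_Q^{(l)},W_K^{(l)},W_V^{(l)}$ have norm at most $B$. On the ball of radius $B^2$, each $F^{(l)}$ is $B$-Lipschitz and bounded by $B$. The loss $\ell(\hat y;X)$ takes values in $[0,1]$ and is 1-Lipschitz in $\hat y$.

The Lipschitz condition corresponds to the bound of Shen et al. on the effective FFN matrix $W_F$. Like them, we do not bound the two FFN weight matrices separately. Embedding dimensions and FFN widths are unrestricted. All $h_i$ lie in the ball of radius $B^2$, so after composing with the projection onto this ball we may treat the FFNs as globally Lipschitz.

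### The Dual Model Pipeline

Let $\omega_1,\dots,\omega_M$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the prompt. The PRF map is $\phi(x)=M^{-1/2}(e^{\langle\omega_m,x\rangle-|x|^2/2})_{m\le M}$, and its kernel is

$$
\tilde\kappa(q,k)=\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle}\rho(q+k),
\qquad
\rho(u)=\operatorname{avg}_m e^{\langle\omega_m,u\rangle-|u|^2/2}. \tag{3}
$$

Training and evaluating the dual models layer by layer amounts to running (2) with $\tilde\kappa$ in place of $\kappa$. We mark the resulting quantities with tildes, and set $u_{ij}=q_i+k_j$ and $\tilde\kappa_{ij}=\tilde\kappa(\tilde q_i,\tilde k_j)$. The features are *shared* if every layer uses the same $\omega_m$, and *fresh* if each layer has an independent draw.

**Definition 1 (Uniform Loss Stability).** Following Definition 2 of Shen et al., the stability of the pipeline is

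$$
\beta=\sup_{\mathcal D,\mathcal D',X}\mathbb E_\omega\big|\ell(\tilde f(\mathcal D,X);X)-\ell(\tilde f(\mathcal D',X);X)\big|,
$$

where $\mathcal D$ and $\mathcal D'$ differ in one block.

**Definition 2 (Generalization Gap).** For i.i.d. blocks $X_1,\dots,X_N,X$, let

$$
\operatorname{gap}=\mathbb E_X\,\ell(\tilde f(\mathcal D,X);X)-\operatorname{avg}_i\ell(\tilde f(\mathcal D,X_i);X_i).
$$

We use the observed losses here, whereas Shen et al. write their empirical term with conditional expectations. Their discrepancy term is zero for i.i.d. data.

## From Gaussian Correlation to Stability Bounds

In this section and Appendix A, constants depend only on $B$, $N_L$ and the moment order $p$. In particular, they are uniform over prompts, token indices and dimensions. We write $Y=O_*(\epsilon)$ if $\|Y\|_p\le C_p\epsilon$ for every $p\ge2$. By the inequalities of Minkowski and Hölder, such bounds can be added, averaged and multiplied.

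### Measuring Dependence on the Features

A hidden state of norm $\epsilon$ could have inner product $\epsilon\sqrt d$ with a feature vector. We exclude this by controlling its inner product with every Gaussian vector, however the two are coupled.

**Definition 3 (Gaussian Correlation).** For a bounded random vector $Z$, let

$$
\mathcal W_p(Z)=\sup_g\|\langle g,Z\rangle\|_p,\qquad
\mathcal E_p(Z)=\sup_g\mathbb E\,e^{p|\langle g,Z\rangle|}.
$$

The suprema range over all standard Gaussian vectors $g$ on extensions of the probability space, and depend only on the law of $Z$. We write $Z=O_{\mathcal W}(\epsilon)$ if $\mathcal W_p(Z)\le C_p\epsilon$ for every $p\ge2$. We call $Z$ *tame* if $|Z|\le C$ and $\mathcal E_p(Z)\le C_p$ for every $p$.

The following rules are immediate.

- Bounds of the form $O_{\mathcal W}$ can be added and averaged. A sum of two tame vectors is tame.
- A deterministic vector $v$ is $O_{\mathcal W}(|v|)$, and is tame if $|v|\le C$.
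- If a scalar $Y$ is $O_*(\epsilon)$ and $Z=O_{\mathcal W}(\epsilon')$, then $YZ=O_{\mathcal W}(\epsilon\epsilon')$, whatever their dependence.
- If $Z=O_{\mathcal W}(\epsilon)$, then $\langle g,Z\rangle=O_*(\epsilon)$ for every standard Gaussian $g$. Taking $g$ independent of $Z$ gives $|Z|=O_*(\epsilon)$.

Both notions also pass through the FFNs.

**Lemma 1 (Contraction).** *Let $F$ be a deterministic $C$-Lipschitz map with $F(0)=0$. If $Z$ is tame, so is $F(Z)$. If $Z=O_{\mathcal W}(\epsilon)$, then $F(Z)=O_{\mathcal W}(\epsilon)$.*

**Lemma 2 (Moments of the Pipeline).** *Under Assumption 1, with shared or fresh features and any $M\ge1$, all vectors $\tilde x_i^{(l)}$ and $\tilde u_{ij}$ are tame. Moreover, $\tilde\kappa_{ij}$ and $1/\operatorname{avg}_{j\in J_i}\tilde\kappa_{ij}$ are $O_*(1)$.*

### Analysis of Kernel Approximation Error

The next lemma separates the usual Monte Carlo error from the smaller error caused by dependence on the features.

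**Lemma 3 (Kernel Error at Adaptive Inputs).** *Let $u,u'$ be deterministic vectors of norm at most $C$.*

1. *We have $\rho(u)-1=O_*(M^{-1/2})$ and $\rho(u)-\rho(u')=O_*(|u-u'|)$.*
2. *If $Z$ is tame and $Z=O_{\mathcal W}(M^{-1/2})$, then $\rho(u+Z)-\rho(u)=O_*(1/M)$. The vector $Z$ may depend arbitrarily on the features.*

**Theorem 4 (Accumulated Approximation Error).** *Under Assumption 1, with shared or fresh features, for every fixed prompt and in every layer,*

$$
\tilde x_i^{(l)}-x_i^{(l)}=O_{\mathcal W}(M^{-1/2}),\qquad
\rho(\tilde u_{ij})-\rho(u_{ij})=O_*(1/M). \tag{4}
$$

*In particular, $|\tilde f-f|=O_*(M^{-1/2})$.*

This justifies the rate in $M$ given by Shen et al. while accounting for feature reuse. It also removes their logarithmic dependence on the prompt length. We do not track the dependence of the constants on depth.

### Generalization Bounds for the Pipeline

**Theorem 5 (Stability).** *Under Assumption 1, let $\mathcal D,\mathcal D'$ differ in one block, and fix any query $X$. With shared features,*

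$$
|\tilde f(\mathcal D,X)-\tilde f(\mathcal D',X)|=O_*(\beta_*).
$$

*With fresh features, or with the exact kernel, the bound is $O_*(1/N)$.*

Theorems 4 and 5 hold prompt by prompt, so they allow arbitrary dependence among the demonstrations. For i.i.d. data we obtain a bound on the gap.

**Corollary 6 (Generalization).** *Under Assumption 1, with i.i.d. blocks and shared features,*

$$
|\mathbb E\operatorname{gap}|\le2\beta\le C\beta_*,\qquad
\|\operatorname{gap}\|_2\le C\beta_*+N^{-1/2}.
$$

*With fresh features, $\beta_*$ can be replaced by $1/N$.*

## Lower Bounds for Multi-Layer Pipelines

### How a Pipeline Finds Its Own Unstable Direction

An *instance* consists of a Transformer, a loss and a distribution of blocks. None of these may depend on the features.

In our instance, the first layer performs two tasks. It detects whether the query block occurs among the demonstrations, producing a signal of size about $1/N$. It also measures the kernel error in about $d_*$ probe directions and assembles these errors into a vector $z$ of norm about $(Md_*)^{-1/2}$.

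The exact attention in later layers is insensitive to moving a query along $z$. The PRF attention has slope about $\sqrt{d_*/M}$ in this direction, because it uses the features that produced $z$. Each layer therefore multiplies the signal by this factor. Our FFNs can shorten $z$ but do not stretch it, and the signal saturates at $|z|\sqrt{d_*/M}\approx1/M$. Theorem 5 shows that no other design does better at fixed depth.

### Matching Lower Bounds

**Theorem 7 (Lower Bound).** *There are absolute constants $B_0,M_0,c>0$ with the following property. For all $N\ge2$, $L\ge3$, $M\ge M_0$ and $d,N_L\ge1$, some instance satisfying Assumption 1 with $B=B_0$ has, with shared features,*

$$
\mathbb E\operatorname{gap}\ge c^{N_L}\beta_*.
$$

**Theorem 8 (Constant Gap at Logarithmic Depth).** *There is an absolute constant $C_0$ with the following property. If $L\ge3$, $M\ge M_0$, $d\ge N\ge5M$ and $N_L\ge\log_2M+C_0$, some instance with $B=B_0$ has $\mathbb E\operatorname{gap}\ge1/6$ with shared features. The output of its softmax Transformer can be made arbitrarily close to zero on every prompt formed from blocks in the support of the distribution.*

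**Corollary 9 (Sharp Rates).** *Fix $N_L$ and $B\ge B_0$. For $N\ge2$, $L\ge3$, $M\ge M_0$ and shared features, the suprema over instances satisfy*

$$
\sup\beta\asymp\sup\mathbb E\operatorname{gap}\asymp\beta_*,\qquad
\sup\mathbb E|\operatorname{gap}|\asymp\beta_*+N^{-1/2}.
$$

For fixed $L$ and $d\ge NL$, the order of the worst-case stability is as follows.

| Depth | Shared features | Fresh features |
|---|---|---|
| $N_L=1$ | $1/N$ | $1/N$ |
| $N_L=2$ | $1/N+1/\sqrt{NM}$ | $1/N$ |
| fixed $N_L\ge3$ | $1/N+1/M$ | $1/N$ |

For fixed $d\ge M$ and $N\to\infty$, the rate $1/N$ is recovered. Its optimal coefficient has order $(d/M)^{(N_L-1)/2}$.

## Conclusion

We determined the worst-case stability and i.i.d. generalization gap of the shared-feature dual pipeline, up to constants depending on the depth and the norm bound. At fixed depth, sharing preserves the approximation rate $M^{-1/2}$. When the key dimension is large, however, it permits overfitting of order $1/M$ however many demonstrations are supplied. Independent features in each layer remove this effect. Our lower bounds use wide FFNs with bounded effective matrices, and we leave open whether they persist when both FFN weight matrices have bounded spectral norm.

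## References

Bayati, M.; and Montanari, A. 2011. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57(2).

Blum, A.; and Hardt, M. 2015. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*.

Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR*, 2.

*Can we linearize Transformers without training? An analysis of random feature approximation for attention maps.* 2026. arXiv:2612.18631.

Chatterjee, S. 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Choromanski, K.; et al. 2021. Rethinking attention with Performers. In *ICLR*.

Cole, F.; Nelsen, N. H.; and Furuya, T. 2026. Stability of measure-to-measure Transformers on sub-Gaussian data. arXiv:2610.07717.

Feldman, V.; and Vondrák, J. 2018. Generalization bounds for uniformly stable algorithms. In *NeurIPS*.

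Fernique, X. 1976. Évaluations de processus gaussiens composés. In *Lecture Notes in Mathematics*, 526.

Hardt, M.; and Woodruff, D. P. 2013. How robust are linear sketches to adaptive inputs? In *STOC*.

Li, Y.; Ildiz, M. E.; Papailiopoulos, D.; and Oymak, S. 2023. Transformers as algorithms: Generalization and stability in in-context learning. In *ICML*.

Liu, J. 2025. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Ren, R.; and Liu, Y. 2024. Towards understanding how Transformers learn in-context through a representation learning lens. In *NeurIPS*.

Russo, D.; and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Shen, Q.; Wang, Y.; and Xiang, J. Towards understanding in-context learning of Transformers under non-i.i.d. scenarios.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6.

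van Handel, R. 2025. On the subgaussian comparison theorem. arXiv:2512.18588.

Villani, C. 2003. *Topics in Optimal Transportation*. American Mathematical Society.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $\mathcal M(Z)=\sup_g\mathbb E\langle g,Z\rangle$ be Fernique's functional. We use three classical results.

- **Kantorovich duality** (Villani 2003). If $Z$ takes values in a finite set $T$, then
$$\mathcal M(Z)=\inf_{a:T\to\mathbb R}\Big\{\mathbb E\,a(Z)+\mathbb E\max_{z\in T}\big(\langle g,z\rangle-a(z)\big)\Big\}.$$
- **Sudakov–Fernique inequality** (Chatterjee 2005). If Gaussian vectors $U,V$ have the same means and $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$.
- **Transportation inequality** (Talagrand 1996). A law with relative entropy at most $u$ from the standard Gaussian can be coupled to it with mean squared distance at most $2u$.

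By rescaling, assume that $F$ is 1-Lipschitz. For finitely valued $Z$, any coupled Gaussian $g'$ and any $a$,

$$
\mathbb E\langle g',F(Z)\rangle
\le\mathbb E\,a(Z)+\mathbb E\max_z\big(\langle g',F(z)\rangle-a(z)\big)
\le\mathbb E\,a(Z)+\mathbb E\max_z\big(\langle g,z\rangle-a(z)\big).
$$

Hence $\mathcal M(F(Z))\le\mathcal M(Z)$. Uniform approximation by finitely valued vectors extends this to every bounded $Z$.

Now fix a coupling $(g,Z)$ and $t>0$. Suppose the event $A=\{\langle g,F(Z)\rangle>t\}$ has probability $e^{-u}>0$. Conditionally on $A$, the law of $g$ has density at most $e^u$ with respect to the standard Gaussian, so its relative entropy is at most $u$. Transport it to a standard Gaussian and use $|F(Z)|\le|Z|$ to obtain

$$
t\le\mathcal M(Z\mid A)+\sqrt{2u\,\mathbb E[|Z|^2\mid A]}, \tag{5}
$$

where $Z\mid A$ has the conditional law of $Z$.

Any coupling of $Z\mid A$ with a standard Gaussian extends to a coupling of $Z$, by using an independent Gaussian off $A$. With $s=4p$, the inequalities of Hölder and Jensen therefore give

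$$
\mathcal M(Z\mid A)\le\min\Big\{e^{u/s}\mathcal W_s(Z),\ \frac{u+\log\mathcal E_s(Z)}s\Big\}.
$$

For the polynomial moments, use $\mathbb E[|Z|^2\mid A]^{1/2}\le e^{u/s}\mathcal W_s(Z)$ and $\sqrt{2u}\le\sqrt s\,e^{u/s}$. Then (5) yields

$$
\mathbb P(A)\le\big((1+\sqrt s)\,\mathcal W_s(Z)/t\big)^{2p}.
$$

For the exponential moments, suppose $|Z|\le R$ and use $R\sqrt{2u}\le u/s+sR^2/2$. Then (5) yields

$$
\mathbb P(A)\le\mathcal E_s(Z)^{1/2}e^{s^2R^2/4}e^{-2pt}.
$$

The same bounds hold for $-g$. Integrating the tails proves both claims. ∎

### A.2 Proof of Lemma 2

The input tokens are deterministic and bounded, hence tame. Suppose the states entering a layer are tame. By Lemma 1, so are $\tilde q_i,\tilde k_j,\tilde v_j$ and $\tilde u_{ij}$. Each $\omega_m$ is an admissible $g$ in Definition 3, so Jensen's inequality gives

$$
\tilde\kappa_{ij}^{\pm1}\le e^{B^4}\operatorname{avg}_m e^{|\langle\omega_m,\tilde u_{ij}\rangle|}=O_*(1),
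\qquad
\frac1{\operatorname{avg}_j\tilde\kappa_{ij}}\le\operatorname{avg}_j\tilde\kappa_{ij}^{-1}=O_*(1).
$$

For any coupled Gaussian $g$, convexity gives

$$
e^{p|\langle g,\tilde h_i\rangle|}\le
\frac{\operatorname{avg}_j\tilde\kappa_{ij}\,e^{p|\langle g,\tilde v_j\rangle|}}{\operatorname{avg}_j\tilde\kappa_{ij}}.
$$

The right side has bounded expectation by Hölder's inequality. Thus $\tilde h_i$ is tame. Lemma 1, applied to $F^{(l)}-F^{(l)}(0)$, completes the induction. ∎

### A.3 Proof of Lemma 3

Put $\psi_m=e^{\langle\omega_m,u\rangle-|u|^2/2}$, which has mean one and bounded moments. By the Marcinkiewicz–Zygmund inequality, an average of $M$ independent centered $O_*(1)$ variables is $O_*(M^{-1/2})$. This gives the bound on $\rho(u)-1$.

The derivative of $\psi_m$ in a fixed direction $v$ is $\psi_m\langle\omega_m-u,v\rangle=O_*(|v|)$. Integrating along the segment from $u$ to $u'$ finishes part 1.

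For part 2, let $t_m=\langle\omega_m-u,Z\rangle-|Z|^2/2$. The hypotheses give $t_m=O_*(M^{-1/2})$ and $e^{|t_m|}=O_*(1)$. We have

$$
\rho(u+Z)-\rho(u)=\langle\nabla\rho(u),Z\rangle-\tfrac12\rho(u)|Z|^2+\operatorname{avg}_m\psi_m(e^{t_m}-1-t_m).
$$

Since $|e^t-1-t|\le t^2e^{|t|}$, the last two terms are $O_*(1/M)$.

For the first term, choose a unit vector $v$ with $u\in\mathbb Rv$, and let $\Pi$ project onto $v^\perp$. The component $\langle\nabla\rho(u),v\rangle$ is an average of independent centered variables, so it is $O_*(M^{-1/2})$. Its contribution is therefore $O_*(1/M)$.

The $\psi_m$ are independent of the vectors $\Pi\omega_m$. Hence, on an extension of the probability space, there is a standard Gaussian $g$ with

$$
\Pi\nabla\rho(u)=\operatorname{avg}_m\psi_m\Pi\omega_m=\varsigma\,\Pi g,
\qquad
\varsigma=\frac1M\Big(\sum_m\psi_m^2\Big)^{1/2}=O_*(M^{-1/2}).
$$

Finally, $|\langle\Pi g,Z\rangle|\le|\langle g,Z\rangle|+|\langle g,v\rangle|\,|Z|=O_*(M^{-1/2})$. So this contribution is also $O_*(1/M)$. ∎

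### A.4 Proof of Theorem 4

If $h,h'$ are the weighted means of $v_j,v_j'$ with positive weights $\kappa_j,\kappa_j'$, then

$$
h-h'=\frac{\operatorname{avg}_j\big[\kappa_j(v_j-v_j')+(\kappa_j-\kappa_j')(v_j'-h')\big]}{\operatorname{avg}_j\kappa_j}. \tag{6}
$$

We induct on the layer. The input error is zero. Suppose the errors entering layer $l$ are $O_{\mathcal W}(M^{-1/2})$. By Lemma 1, so are the errors in the queries, keys and values.

The vector $Z=\tilde u_{ij}-u_{ij}$ is tame by Lemma 2, and $u_{ij}$ is deterministic. Lemma 3(2) gives the second bound in (4). Together with Lemma 3(1) and (3), this gives $\tilde\kappa_{ij}-\kappa(q_i,k_j)=O_*(M^{-1/2})$.

Apply (6), with the exact Transformer in the primed role. The vectors $v_j-h_i$ are deterministic and bounded. Lemma 2 and the rules following Definition 3 therefore give $\tilde h_i-h_i=O_{\mathcal W}(M^{-1/2})$. Lemma 1, applied to the deterministic map $z\mapsto F^{(l)}(h_i+z)-F^{(l)}(h_i)$, completes the induction. ∎

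### A.5 Proof of Theorem 5

Let $I_0$ index the changed block, and mark the second run by primes. Suppose that, for all $i,j\notin I_0$ with $j\in J_i$, layer $l$ satisfies

$$
|\tilde x_i^{(l-1)}-\tilde x_i'^{(l-1)}|=O_*(\epsilon_{l-1}),\qquad
\rho(\tilde u_{ij})-\rho(\tilde u'_{ij})=O_*(\gamma_l).
$$

For $i\notin I_0$, the difference $\tilde\kappa_{ij}-\tilde\kappa'_{ij}$ is then $O_*(\epsilon_{l-1}+\gamma_l)$ if $j\notin I_0$, and $O_*(1)$ otherwise. The block $I_0$ makes up at most a fraction $1/N$ of $J_i$. By (6) and Lemma 2, we may take

$$
\epsilon_l=\epsilon_{l-1}+\gamma_l+1/N,\qquad\epsilon_0=0. \tag{7}
$$

It remains to bound $\gamma_l$.

**Exact kernel.** Here $\rho\equiv1$, so $\gamma_l=0$ and $\epsilon_l=O(1/N)$.

**Fresh features.** Condition on the earlier layers and apply Lemma 3(1). This allows $\gamma_l=\epsilon_{l-1}$, and again $\epsilon_l=O(1/N)$.

**Shared features, first bound.** By (4), applied to each run,

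$$
\rho(\tilde u_{ij})-\rho(\tilde u'_{ij})=\rho(u_{ij})-\rho(u'_{ij})+O_*(1/M).
$$

The exact case gives $|u_{ij}-u'_{ij}|=O(1/N)$. Lemma 3(1) therefore allows $\gamma_l=1/N+1/M$, and (7) gives $\epsilon_{N_L}=O(1/N+1/M)$.

**Shared features, second bound.** Let $\Omega$ have rows $\omega_m$, and let $V$ be the span of all queries and keys in the two pipeline runs. We claim that

$$
\|\Omega|_V\|=O_*(\sqrt M+\sqrt{d_*}). \tag{8}
$$

List these $k=4(N+1)LN_L$ vectors in order of computation. Each is determined by the products of $\Omega$ with earlier vectors in the list.

Apply Gram–Schmidt. Whenever a vector is already in the current span, insert a new orthogonal direction by a fixed measurable rule. This gives orthonormal vectors $b_1,\dots,b_{\min\{k,d\}}$ whose span contains $V$, with $b_t$ determined by $\Omega b_1,\dots,\Omega b_{t-1}$.

Conditionally on these products, $\Omega$ is still standard Gaussian on the orthogonal complement of $b_1,\dots,b_{t-1}$. Hence the $\Omega b_t$ are independent standard Gaussian vectors. An $M\times k'$ Gaussian matrix has norm $O_*(\sqrt M+\sqrt{k'})$, and $\min\{k,d\}\le8N_Ld_*$. This proves (8).

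For $u,u'\in V$, the inequality $|e^a-e^b|\le(e^a+e^b)|a-b|$ and Cauchy–Schwarz give

$$
\operatorname{avg}_m\big|e^{\langle\omega_m,u\rangle}-e^{\langle\omega_m,u'\rangle}\big|
\le\Big(\operatorname{avg}_m\big(e^{\langle\omega_m,u\rangle}+e^{\langle\omega_m,u'\rangle}\big)^2\Big)^{1/2}
\frac{\|\Omega|_V\|}{\sqrt M}\,|u-u'|.
$$

At $u=\tilde u_{ij}$ and $u'=\tilde u'_{ij}$, the first factor is $O_*(1)$ by Lemma 2. The factor $e^{-|u|^2/2}$ in $\rho$ is bounded and Lipschitz. So we may take $\gamma_l=(1+\sqrt{d_*/M})\,\epsilon_{l-1}$, and (7) gives

$$
\epsilon_{N_L}=O\Big(\big(1+\sqrt{d_*/M}\big)^{N_L-1}/N\Big).
$$

The smaller of the two bounds is $O(\beta_*)$. ∎

### A.6 Proof of Corollary 6

We follow Feldman and Vondrák (2018). Write $\operatorname{gap}=\operatorname{avg}_i\Delta_i$, where $\Delta_i$ is the risk minus the loss on $X_i$.

Define $\bar\Delta_i$ in the same way, but replace the $i$th demonstration in $\mathcal D$ by the zero block, while still evaluating on $X_i$. It has mean zero conditionally on the features and the other blocks. Since $\|\Delta_i-\bar\Delta_i\|_1\le2\beta$, we obtain $|\mathbb E\operatorname{gap}|\le2\beta$. Theorem 5 gives $\beta\le C\beta_*$.

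Let $b=C\beta_*$ be the $L^2$ bound of Theorem 5, so that $\|\Delta_i-\bar\Delta_i\|_2\le2b$. For $j\ne i$, define $\bar\Delta_i^j$ by also replacing the $j$th demonstration. It does not depend on $X_j$ and has conditional mean zero in $X_i$. Hence

$$
\mathbb E\,\bar\Delta_i\bar\Delta_j=\mathbb E(\bar\Delta_i-\bar\Delta_i^j)(\bar\Delta_j-\bar\Delta_j^i)\le4b^2.
$$

As $|\bar\Delta_i|\le1$, it follows that $\|\operatorname{gap}\|_2\le2b+\sqrt{4b^2+1/N}\le4b+N^{-1/2}$. The proof for fresh features is identical. ∎

## Appendix B: Proofs of the Lower Bounds

All constants in this appendix are absolute.

### B.1 A Baseline Instance

Let a block consist of $L$ copies of a uniform sign $y$. Take $W_Q=W_K=0$ and $W_V=1$, and let each FFN clip to $[-1,1]$. Let $\bar y$ be the mean of the demonstration signs. For any features, the output on a query with sign $y$ is $(1-\eta)\bar y+\eta y$, where $\eta=(N+1)^{-N_L}$.

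With the loss $(1-y\hat y)/2$, clipped to $[0,1]$, the gap is $(1-\eta)\bar y^2/2$. Therefore

$$
\mathbb E\operatorname{gap}\ge\frac1{4N}. \tag{9}
$$

This proves Theorem 7 when $N_L=1$ or $d_*<5M$. From now on, assume $N_L\ge2$ and $d_*\ge5M$.

### B.2 The Construction

**Blocks.** Set

$$
n=\lfloor L/3\rfloor,\qquad \nu=\frac n{L-2n}\in[\tfrac13,1],\qquad P=\min\{d-1,Nn\}.
$$

Then $P\ge d_*/5\ge M$. Choose orthonormal vectors $e_0,\dots,e_P\in\mathbb R^d$. Let $(\mathbf t_a)$ be the standard basis of $\mathbb R^T$, where $T=100N^2$.

A block draws a tag $a$ uniformly from $\{1,\dots,T\}$ and $n$ indices uniformly from $\{1,\dots,P\}$, all independently. Each token is the concatenation of its first-layer query, key and value, which the first-layer matrices select.

| Type | Number | Query | Key | Value |
|---|---|---|---|---|
| anchor | one per drawn index $j$ | $e_0$ | $e_0$ | $(1,0,-e_j,0)$ |
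| probe | one per drawn index $j$ | $0$ | $e_0+e_j$ | $(0,0,e_j,0)$ |
| reference | $L-2n$ | $0$ | $0$ | $(0,\nu,0,\nu\mathbf t_a)$ |

The last token is a reference token. The loss is $1-\hat y$, clipped to $[0,1]$.

**Layers.** We first use Lipschitz maps as FFNs, and replace them by ReLU networks in B.5. Let $\operatorname{cap}_\sigma(z)$ be the projection of $z$ onto the ball of radius $\sigma$. It is 1-Lipschitz in each of $z$ and $\sigma$.

Let $\chi$ equal 0 on $(-\infty,2]$, equal 1 on $[2.5,\infty)$, and be linear in between. Define

$$
\Psi(r,y,z,\sigma)=\chi(r)\,(1,0,0,0)+(1-\chi(r))\,(0,y,z,\operatorname{cap}_\sigma(z)).
$$

The first FFN acts on inputs of norm at most 2 of the form $\lambda\cdot(r,1,z,H)$ with $\lambda\ge1/9$. It returns

$$
\Psi\big(r,r,z,(\max_aH_a-1/N)_+\big).
$$

In each later layer, a token with state $(\alpha,y,z,\delta)$ has query $\alpha e_0+\delta$, key $\alpha e_0$ and value $(\alpha,y,z)$. The FFN acts on inputs of norm at most 2 of the form $(w,(1-w)y,(1-w)z)$ with $0\le w\le3/5$. It computes

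$$
r=\frac{L-n}n\cdot\frac w{1-w},\qquad \sigma=(r-y)_+,
$$

and returns $\Psi(r,y,z,\sigma)$. The last layer instead returns $\min\{\tau,\sigma\}$, where $\tau\in(0,1/4]$ is chosen below.

Since $(L-n)/n\in[2,4]$, these maps are bounded and Lipschitz on their domains, with absolute constants. Extend them to the whole space by Kirszbraun's theorem. Compose each extension with the projection onto a ball of absolute radius containing the original range, or onto $[0,\tau]$ for the last layer.

### B.3 A Good Event

We consider a *member* query $X=X_1$ and an *independent* query. Write $\omega_{mj}=\langle\omega_m,e_j\rangle$, and define

$$
b_m=e^{\omega_{m0}-1/2},\quad \bar b=\operatorname{avg}_mb_m,\quad
s^2=\operatorname{avg}_m(b_m-\bar b)^2,\quad G=\operatorname{avg}_m(b_m-\bar b)\omega_m.
$$

The ratio of the weights on the keys $e_0$ and $0$ is

$$
r(q)=\frac{\tilde\kappa(q,e_0)}{\tilde\kappa(q,0)}
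=\frac{\sum_mb_me^{\langle\omega_m,q\rangle}}{\sum_me^{\langle\omega_m,q\rangle}},\qquad r(0)=\bar b.
$$

The error measured by probe $j$ is

$$
\xi_j=\tilde\kappa(0,e_0+e_j)-\bar b=\operatorname{avg}_mb_m(e^{\omega_{mj}-1/2}-1).
$$

Let $\pi^D$ and $\pi^Q$ be the empirical distributions of the drawn indices in the demonstrations and in the whole prompt, respectively. Put $z(\pi)=\sum_j\pi_j\xi_je_j$.

**Lemma 10.** *There are $K\ge1$ and $M_0$ such that, for $M\ge M_0$ and either kind of query, the following hold together with probability at least $0.9$.*

- **(G1)** *The demonstration tags are distinct. An independent query has a new tag.*
- **(G2)** *The quantities $\bar b$, $\tilde\kappa(e_0,e_0)$ and $\sum_j\pi_j\tilde\kappa(q,e_0+e_j)$, for $q\in\{0,e_0\}$ and $\pi\in\{\pi^D,\pi^Q\}$, are within 1% of their means. These means are $1$, $e$ and $e^{\langle q,e_0\rangle}$.*
- **(G3)** *We have $s^2\le2$, and every $z$ on the segment between $z(\pi^D)$ and $z(\pi^Q)$ satisfies*
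$$
|z|\le\frac K{\sqrt{MP}},\qquad
\sum_m\langle\omega_m,z\rangle^2\le\frac{K^2}M,\qquad
\frac1M\le\langle G,z\rangle\le\frac3M.
$$
- **(G4)** *For $0\le t\le1/2$, we have $\bar b+t/2\le r(te_0)\le2$.*

*Proof.* The probability that (G1) fails is at most $\binom{N+1}2/T\le0.01$. The quantities in (G2) have variance $O(1/M)$, because $\pi$ is independent of the features.

By the uniform law of large numbers, $r(te_0)$ and its derivative converge to $e^t$, uniformly on $[0,1/2]$, as $M\to\infty$. This gives (G4) with probability tending to one. Likewise $s^2\to e-1\in(1.5,2)$.

The conditions on $z$ in (G3) are convex, so it suffices to check the endpoints. We have $\mathbb E|\pi^D|^2\le1/(Nn)+1/P\le2/P$. The same bound holds for $\pi^Q$ with an independent query. With a member query, $\pi^Q\le2\pi^D$ coordinatewise. Thus $\mathbb E|\pi|^2\le8/P$ in all cases.

Conditionally on $\pi$ and $b=(b_m)$, the columns $(\omega_{mj})_m$ for $1\le j\le P$ are i.i.d. Put $G_j=\langle G,e_j\rangle$. Both $\xi_j$ and $G_j$ have $L^4$ norm $O(M^{-1/2})$. A standard normal $g$ satisfies $\mathbb E[g(e^{g-1/2}-1)]=1$, so

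$$
\mathbb E[G_j\xi_j\mid b]=s^2/M,\qquad
\mathbb E[\omega_{mj}\xi_j\mid b]=b_m/M.
$$

Summing conditional variances over $j$ gives, for $z=z(\pi)$,

$$
\mathbb E|z|^2\le\frac C{MP},\qquad
\mathbb E\Big(\langle G,z\rangle-\frac{s^2}M\Big)^2\le\frac C{M^2P},\qquad
\mathbb E\langle\omega_m,z\rangle^2\le\frac e{M^2}+\frac C{MP}.
$$

Since $P\ge M$, Markov's inequality gives (G3) with probability at least $0.95$, on choosing first $K$ and then $M_0$ large. A union bound finishes the proof. ∎

**Lemma 11 (Amplification).** *Enlarge $M_0$ so that $M_0\ge8K^4$. On the good event, for $z$ as in (G3) and $\sigma\ge0$,*

$$
\min\Big\{\frac1{4M},\ \frac\sigma{4K}\sqrt{\frac PM}\Big\}
\le r(\operatorname{cap}_\sigma(z))-\bar b\le\frac7M.
$$

*Proof.* Write $\operatorname{cap}_\sigma(z)=\theta z$, where $\min\{1,\sigma\sqrt{MP}/K\}\le\theta\le1$. Put $t_m=\langle\omega_m,z\rangle$, so that $|t_m|\le K/\sqrt M\le1/2$. Then

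$$
r(\theta z)-\bar b=\frac{\operatorname{avg}_m(b_m-\bar b)e^{\theta t_m}}{\operatorname{avg}_me^{\theta t_m}}.
$$

The denominator lies in $[1/2,2]$. The numerator differs from $\theta\langle G,z\rangle$ by at most

$$
\frac{\theta^2}M\max_m|b_m-\bar b|\sum_mt_m^2
\le\frac{\sqrt2K^2\theta}{M^{3/2}}\le\frac\theta{2M}.
$$

Hence $\theta/(4M)\le r(\theta z)-\bar b\le7/M$. ∎

### B.4 Running the Pipeline

We work on the good event. By (G2), $r(e_0)\in[2.6,2.8]$. By Lemma 11, $r(\operatorname{cap}_\sigma(z))\le2$ for $z$ as in (G3).

**First layer.** Consider a token with query $q\in\{0,e_0\}$. Let $\pi$ be the index distribution and $H$ the mean of the vectors $\mathbf t_a$ over the blocks to which it attends. Summing over the three types, its attention output is $\lambda\cdot(r(q),1,z,H)$ for some $z$, where

$$
\lambda^{-1}=r(q)+\frac{\sum_j\pi_j\tilde\kappa(q,e_0+e_j)}{\tilde\kappa(q,0)}+\frac1\nu\le9.
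$$

For $q=0$, the third component is $z=z(\pi)$.

By (G1), $\max_aH_a$ equals $1/N$ for demonstration tokens. It equals $1/(N+1)$ for an independent query and $2/(N+1)$ for a member query. The states after layer $l=1$ are therefore:

- $(1,0,0,0)$ for anchors;
- $(0,\bar b,z(\pi^D),0)$ for the other demonstration tokens;
- $(0,\bar b,z_l,\operatorname{cap}_{\sigma_l}(z_l))$ for the other query tokens.

Here $z_1=z(\pi^Q)$. The signal is $\sigma_1=0$ for an independent query, and $\sigma_1=\frac2{N+1}-\frac1N\ge\frac1{3N}$ for a member query.

**Later layers.** Suppose the states have this form after layer $l$, with $z_l$ on the segment in (G3). Anchors make up a fraction $n/L$ of every set $J_i$. A token with query $q$ therefore gives them total weight $w$, where

$$
\frac w{1-w}=\frac n{L-n}\,r(q)\le\frac32.
$$

All other tokens have key zero and receive equal weights. The attention output thus lies in the domain specified in B.2. The FFN recovers $r(q)$, $\bar b$, and the mean of $z$ over the non-anchor tokens in $J_i$.

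Anchors keep their state because $r(e_0)\ge2.5$. The other demonstration tokens keep theirs because $r(0)=\bar b$. For the other query tokens, $z_{l+1}$ remains on the segment, and

$$
\sigma_{l+1}=r(\operatorname{cap}_{\sigma_l}(z_l))-\bar b.
$$

An independent query has $\sigma_l=0$ throughout. By Lemma 11, a member query has $\sigma_l\ge\tau_l$, where

$$
\tau_1=\frac1{3N},\qquad
\tau_{l+1}=\min\Big\{\frac1{4M},\ \frac{\tau_l}{4K}\sqrt{\frac PM}\Big\}.
$$

Since $P\ge M$ and $P\ge d_*/5$, induction gives an absolute $c_1>0$ with

$$
\tau_l\ge c_1^{\,l}\min\Big\{\frac1M,\ \frac1N\Big(\frac{d_*}M\Big)^{(l-1)/2}\Big\}. \tag{10}
$$

Take $\tau=\tau_{N_L}$. The output always lies in $[0,\tau]$. With probability at least $0.9$ it equals $\tau$ for a member query, and with probability at least $0.9$ it equals zero for an independent query. By symmetry among the demonstrations,

$$
\mathbb E\operatorname{gap}=\mathbb E\tilde f(\mathcal D,X_1)-\mathbb E\tilde f(\mathcal D,X)\ge0.8\,\tau. \tag{11}
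$$

### B.5 Proof of Theorem 7

It remains to realize the FFNs. On any ball, a $C$-Lipschitz map is a uniform limit of one-hidden-layer ReLU networks that are $(C+1)$-Lipschitz on that ball.

To see this, mollify the map and approximate the result in $C^1$ by a polynomial map. Write the polynomial as a finite sum of powers of linear forms with vector coefficients. Replace each power by its piecewise linear interpolant on a fine grid. These interpolants are sums of ReLUs and constants, and both their values and their slopes converge uniformly.

The approximating networks satisfy Assumption 1 with an absolute constant $B_0$. For each prompt and each draw of the features, attention is continuous, so the pipeline outputs converge. By bounded convergence, a sufficiently good approximation retains (11) with $0.7$ in place of $0.8$.

Taking the better of this instance and the baseline instance, (9) and (10) prove the theorem. ∎

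### B.6 Proof of Theorem 8

Here $d_*\ge N\ge5M$, so (10) gives $\tau_3\ge c_1^3/M$. Keep the first two layers. In the FFNs of layers $3\le l<N_L$, replace $\operatorname{cap}_\sigma(z)$ by $\min\{4\sigma,1/2\}e_0$. Set $\tau=1/4$.

By (G4), the description of the states in B.4 remains valid with this new last component. An independent query still has zero signal. A member query satisfies

$$
\sigma_{l+1}\ge\min\{2\sigma_l,1/4\}\qquad(l\ge3).
$$

Thus $\sigma_{N_L}\ge1/4$ once $N_L\ge\log_2M+C_0$. The arguments for (11) and B.5 give $\mathbb E\operatorname{gap}\ge0.7/4>1/6$.

With the exact kernel, all probe errors vanish, so $z=0$. Non-anchor tokens then have query zero and $r=y=1$ in every layer after the first, and the output is zero. There are finitely many prompts with blocks in the support, so the ReLU approximation can keep all their outputs arbitrarily close to zero. ∎

### B.7 Proof of Corollary 9

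The upper bounds follow from Theorem 5 and Corollary 6. The lower bounds of order $\beta_*$ follow from Theorem 7 and $|\mathbb E\operatorname{gap}|\le2\beta$. For the term $N^{-1/2}$, use the blocks of B.1 with the loss $(1-y)/2$. Then $\operatorname{gap}=\bar y/2$, and Khintchine's inequality gives $\mathbb E|\operatorname{gap}|\ge(8N)^{-1/2}$. ∎
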